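# A Short Proof of the Asymptotic Optimality of the Expected Robust GCV Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_\lambda$ be the regularized solution of a compact linear operator equation, computed from $n$ data whose errors are uncorrelated with mean $0$ and a common variance. Lukas proved that the "expected" robust generalized cross-validation (RGCV) estimate of $\lambda$ is asymptotically optimal for the robust risk. His theorem assumes a power law for the eigenvalues and a quadrature condition on the data points, and it restricts $\lambda$ to a range $\lambda\ge\alpha_n$, where $\alpha_n\to0$ slowly enough. We give a short, self-contained proof. The key observation is that, throughout this range, a fixed fraction of the trace of the influence matrix is carried by one subspace of dimension $o(n)$. It follows that the shifted expected RGCV function approximates the robust risk with uniformly small relative error. There is then no need to estimate the bias or to locate any minimizer. The proof allows a smaller cutoff $\alpha_n$ than the original, and it uses no smoothness of the true solution.

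**Subject Classifications:** AMS(2020) 65J20, 65J22, 62G08, 62J07

## 1 Introduction

Suppose that an unknown function $f_0$ is observed through the data

$$y_i=Kf_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $K$ is a linear operator, $x_i\in[0,1]$ and the $\varepsilon_i$ are random errors. Write $\boldsymbol Lf=(Kf(x_1),\dots,Kf(x_n))^T$. On $\mathbb R^n$ we always use the inner product $\langle\boldsymbol u,\boldsymbol z\rangle=n^{-1}\boldsymbol u^T\boldsymbol z$ and its norm $|\cdot|$. For $\lambda>0$, the regularized solution $f_\lambda$ minimizes

$$|\boldsymbol Lf-\boldsymbol y|^2+\lambda\|Pf\|_W^2 \tag{1.2}$$

over a real Hilbert space $W$. Here $P$ is an orthogonal projection whose null space $N(P)$ has finite dimension $m\ge0$.

Define the influence matrix $A=A(\lambda)$ by $A\boldsymbol y=\boldsymbol Lf_\lambda$, and put $\mu_1=n^{-1}\operatorname{tr}A$ and $\mu_2=n^{-1}\operatorname{tr}(A^2)$. For a fixed $\gamma\in(0,1]$, the RGCV function is

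$$\overline V(\lambda)=\big(\gamma+(1-\gamma)\mu_2\big)\,\frac{|(I-A)\boldsymbol y|^2}{(1-\mu_1)^2}. \tag{1.3}$$

The case $\gamma=1$ is Wahba's generalized cross-validation (GCV) [14]. Taking $\gamma<1$ guards against very small choices of $\lambda$. This was proposed for smoothing splines by Robinson and Moyeed [13], and for general problems by Lukas [9].

The main theorem of [9], Theorem 4.2 there, compares $E\overline V(\lambda)$ with the robust risk $E\overline R(\lambda)$, which is the variance of $\boldsymbol Lf_\lambda$ plus $\gamma$ times its squared bias. Under conditions recalled in Section 4, it gives minimizers $\lambda_{\overline V}$ of $E\overline V$ over a range $\lambda\ge\alpha_n$ such that

$$E\overline R(\lambda_{\overline V})\Big/\min_{\lambda\ge\alpha_n}E\overline R(\lambda)\;\to\;1\quad\text{as } n\to\infty. \tag{1.4}$$

The proof in [9] rests on four results from [8]: two-sided estimates of $\mu_1$, of $\mu_2$ and of the bias (Theorems 4.1, 4.3 and 4.5), and a convergence rate for the risk (Corollary 4.1). After a separate treatment of the case $f_0\in N(P)$, these are used to show that the minimizers of both functions tend to $0$, but not too fast. We know of no other proof in this generality.

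Later work on RGCV includes consistency results for the random function $\overline V$ [10] and the calculation of asymptotic inefficiencies for splines [11]. The minimizer of the random GCV function was studied by Li [7] for ridge regression, and by Jahn and Kirilin [6] for spectral cut-off. Like (1.4), our result concerns the expected function only.

Our proof consists of two lemmas. Lemma 3.1 shows that $E\overline V$, shifted by a constant, is close to $E\overline R$ in relative terms wherever $\mu_1^2/\mu_2$ is small. This step is classical. It goes back to Craven and Wahba [3] and Golub, Heath and Wahba [4], and a version for RGCV is inequality (4.8) of [9]. The difficulty lies in showing that the ratio is small. This is commonly assumed, or deduced from the orders of the two traces; see Condition C.3 of Gu and Ma [5] and the discussion there.

Lemma 4.1 bounds the ratio directly. We exhibit a subspace of dimension $k$ that carries a fixed fraction of $\operatorname{tr}A$ for every $\lambda\ge\alpha_n$. The Cauchy–Schwarz inequality then gives $\mu_1^2\le C(k/n)\mu_2$. Moreover, the quadrature condition itself forces $k/n\to0$, because $\boldsymbol L$ cannot be injective on a space of dimension $n+1$. Thus the ratio is small on the whole range, and the positions of the minimizers are irrelevant.

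The tools are standard. The simultaneous diagonalization and the quadrature condition come from [2, 12, 8]. Separating the leading eigenfunctions from the rest is familiar from the min-max principle and from kernel regression (see e.g. [1]). Our contribution is the trace comparison and the dimension count, which together replace all the estimates taken from [8].

Section 2 derives the one formula for $A$ that we need. Section 3 compares $E\overline V$ and $E\overline R$ for fixed $n$. Section 4 states the assumptions and proves (1.4) as Theorem 4.1.

## 2 The regularized solution and variational representation

Suppose that $\boldsymbol L:W\to\mathbb R^n$ is bounded and $N(\boldsymbol L)\cap N(P)=\{0\}$. The following facts are well known (see [15] for background). Since $\boldsymbol L$ is bounded below on the finite dimensional space $N(P)$, the form

$$B(f,v)=\langle\boldsymbol Lf,\boldsymbol Lv\rangle+\lambda(Pf,Pv)_W$$

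is an inner product on $W$ equivalent to the given one. Hence (1.2), with any data vector $\boldsymbol z$, has a unique minimizer $f_{\boldsymbol z}$. It is characterized by $B(f,f_{\boldsymbol z})=\langle\boldsymbol Lf,\boldsymbol z\rangle$ for all $f\in W$. In particular $\langle A\boldsymbol u,\boldsymbol z\rangle=B(f_{\boldsymbol u},f_{\boldsymbol z})$, so $A$ is symmetric. The maximum of $2B(f,f_{\boldsymbol z})-B(f,f)$ over $f$ is $B(f_{\boldsymbol z},f_{\boldsymbol z})$, that is,

$$\langle A\boldsymbol z,\boldsymbol z\rangle=\max_{f\in W}\big\{2\langle\boldsymbol Lf,\boldsymbol z\rangle-|\boldsymbol Lf|^2-\lambda\|Pf\|_W^2\big\}. \tag{2.1}$$

The right side lies between $0$ and $|\boldsymbol z|^2$. So the eigenvalues of $A$ lie in $[0,1]$, and

$$\mu_1^2\le\mu_2\le\mu_1. \tag{2.2}$$

The right side of (2.1) is also convex and nonincreasing in $\lambda$. Therefore $A(\lambda)$ is continuous on $(0,\infty)$ and has a limit $A(\infty)$. As in [9], we admit $\lambda=\infty$ as a parameter value.

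## 3 Robust GCV and the robust risk

Let the errors be uncorrelated with mean $0$ and variance $\sigma^2$. Put $\boldsymbol g=E\boldsymbol y$, and let $b^2=|(I-A)\boldsymbol g|^2$ be the squared bias. In (1.1) we have $\boldsymbol g=\boldsymbol Lf_0$, but from now on $\boldsymbol g$ may be any vector in $\mathbb R^n$. The variance $E|A\boldsymbol y-A\boldsymbol g|^2$ equals $\sigma^2\mu_2$, so the robust risk is

$$E\overline R(\lambda)=\gamma b^2+\sigma^2\mu_2. \tag{3.1}$$

**Lemma 3.1** *If $\mu_1^2\le\delta\mu_2$ at $\lambda$, where $0\le\delta<1$, then $\mu_1\le\delta$ and*

$$(1-\delta)\,E\overline R(\lambda)\;\le\;E\overline V(\lambda)-\gamma\sigma^2\;\le\;\frac{1+\delta/\gamma}{(1-\delta)^2}\,E\overline R(\lambda). \tag{3.2}$$

**Proof** By (2.2), $\mu_1^2\le\delta\mu_1$, so $\mu_2\le\mu_1\le\delta$. Put $U=b^2+\sigma^2(\mu_2-\mu_1^2)\ge0$. Then

$$E|(I-A)\boldsymbol y|^2=b^2+\sigma^2(1-2\mu_1+\mu_2)=\sigma^2(1-\mu_1)^2+U,$$

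and (1.3) gives

$$E\overline V(\lambda)-\gamma\sigma^2=(1-\gamma)\sigma^2\mu_2+\theta\gamma U,\qquad \theta=\frac{1+(\gamma^{-1}-1)\mu_2}{(1-\mu_1)^2}.$$

Both summands are nonnegative, and $1\le\theta\le(1+\delta/\gamma)/(1-\delta)^2$. With $\theta$ replaced by $1$, the sum is $E\overline R(\lambda)-\gamma\sigma^2\mu_1^2$. This lies between $(1-\delta)E\overline R(\lambda)$ and $E\overline R(\lambda)$, since $\gamma\sigma^2\mu_1^2\le\delta\sigma^2\mu_2$. Both bounds follow. □

## 4 Asymptotic optimality of the expected RGCV estimate

### 4.1 Framework and assumptions

We work in the setting of [8, 9]. Let $G$ be the limiting distribution function of the points $x_i$, with density bounded away from $0$ and $\infty$, and let $K:W\to L^2(G)$ be compact and injective with dense range.

As in Section 2, $(Kf,Kv)_{L^2(G)}+(Pf,Pv)_W$ is an equivalent inner product on $W$. The spectral theorem, applied in this inner product, provides a basis $\{\psi_i\}$ of $W$ and numbers $0\le\tau_1\le\tau_2\le\cdots$ with

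$$(K\psi_i,K\psi_j)_{L^2(G)}=\delta_{ij},\qquad (P\psi_i,P\psi_j)_W=\tau_i\delta_{ij}.$$

These are the eigenfunctions and eigenvalues of $P\psi=\tau K^*K\psi$ used in [9]. Each $f\in W$ has an expansion $f=\sum_i c_i\psi_i$ converging in $W$. We set $\|f\|_\rho^2=\sum_i(1+\tau_i)^\rho c_i^2$ and denote the corresponding Hilbert space by $W_\rho$. Thus

$$\|Kf\|_{L^2(G)}=\|f\|_0,\qquad \|Pf\|_W^2=\sum_i\tau_ic_i^2. \tag{4.1}$$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$, $\lambda$ and the indices involved, and $a\approx b$ if $a\lesssim b\lesssim a$. Each of the following assumptions is among Assumptions 4.1–4.5 of [9].

**Assumption 4.1** The errors satisfy $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$.

**Assumption 4.2** The operators $K$ and $P$ are as above, and $\tau_i\approx i^r$ for $i>m$, where $r>1$.

**Assumption 4.3** The map $\boldsymbol L:W\to\mathbb R^n$ is bounded, and $N(\boldsymbol L)\cap N(P)=\{0\}$ for all large $n$.

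**Assumption 4.4** There are numbers $s\in(0,1-1/r)$ and $\rho_1,\dots,\rho_J\in[0,s]$, and a sequence $d_n\to0$, for which

$$\big|(Kf,Kv)_{L^2(G)}-\langle\boldsymbol Lf,\boldsymbol Lv\rangle\big|\le d_n\sum_{j=1}^J\|f\|_{\rho_j}\|v\|_{s-\rho_j},\qquad f,v\in W.$$

Of the cutoff $\alpha_n>0$ we require only that

$$\alpha_n\to0\quad\text{and}\quad d_n^2\alpha_n^{-s}\to0. \tag{4.2}$$

### 4.2 Behaviour of the expected RGCV estimate as $n\to\infty$

The next lemma verifies the hypothesis of Lemma 3.1 on the whole range of $\lambda$.

**Lemma 4.1** *Suppose that Assumptions 4.2–4.4 and (4.2) hold, and let $k=\lceil\alpha_n^{-1/r}\rceil$. Then $k/n\to0$, and there is a constant $C_0$ such that, for all large $n$,*

$$\mu_1^2(\lambda)\le C_0\,(k/n)\,\mu_2(\lambda)\qquad\text{for all }\lambda\in[\alpha_n,\infty].$$

**Proof** By (4.2), $k\to\infty$ and $d_nk^{rs/2}\to0$. Let $S_i=\operatorname{span}\{\psi_1,\dots,\psi_i\}$. For $f\in S_i$ and $\rho\ge0$ we have $\|f\|_\rho\le(1+\tau_i)^{\rho/2}\|f\|_0$. So Assumption 4.4 with $v=f$ gives a constant $C$ such that, for all $i$ and $n$,

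$$\big|\,|\boldsymbol Lf|^2-\|f\|_0^2\,\big|\le Cd_n\,i^{rs/2}\|f\|_0^2,\qquad f\in S_i. \tag{4.3}$$

Some nonzero $f\in S_{n+1}$ satisfies $\boldsymbol Lf=\boldsymbol 0$, and for this $f$, (4.3) yields $1\le Cd_n(n+1)^{rs/2}$. Hence

$$\big(k/(n+1)\big)^{rs/2}\le Cd_nk^{rs/2}\to0,$$

which proves the first assertion.

Now take $n$ so large that $k>m$ and $Cd_nk^{rs/2}\le1/2$. By (4.3) and (4.1),

$$\|f\|_0^2\le2|\boldsymbol Lf|^2\quad\text{and}\quad\|Pf\|_W^2\le2\tau_k|\boldsymbol Lf|^2,\qquad f\in S_k. \tag{4.4}$$

In particular $\boldsymbol LS_k$ has dimension $k$. Choose a basis $\boldsymbol z_1,\dots,\boldsymbol z_n$ of $\mathbb R^n$, orthonormal for $\langle\cdot,\cdot\rangle$, whose first $k$ vectors span $\boldsymbol LS_k$. Fix $\lambda\in[\alpha_n,\infty)$, so that $\lambda k^r\ge1$, and put $a_j=\langle A\boldsymbol z_j,\boldsymbol z_j\rangle$.

For $j\le k$, write $\boldsymbol z_j=\boldsymbol Lf$ with $f\in S_k$, and insert $tf$ in (2.1) with $t=(1+2\lambda\tau_k)^{-1}$. By (4.4), $a_j\ge2t-t^2(1+2\lambda\tau_k)=t$. Since $1+2\lambda\tau_k\lesssim\lambda k^r$, we obtain

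$$\lambda^{-1}k^{1-r}\lesssim\sum_{j\le k}a_j. \tag{4.5}$$

For $j>k$, the vector $\boldsymbol z_j$ is orthogonal to $\boldsymbol L\psi_1,\dots,\boldsymbol L\psi_k$. Expand the maximizer in (2.1) as $f=\sum_i c_i\psi_i$, and discard the nonpositive terms $-|\boldsymbol Lf|^2$ and $-\lambda\tau_ic_i^2$, $i\le k$. Completing the square in each $c_i$ gives

$$a_j\le\sum_{i>k}\big(2c_i\langle\boldsymbol L\psi_i,\boldsymbol z_j\rangle-\lambda\tau_ic_i^2\big)\le\sum_{i>k}\frac{\langle\boldsymbol L\psi_i,\boldsymbol z_j\rangle^2}{\lambda\tau_i}.$$

Summing over $j$, and using Bessel's inequality and then (4.3) with $f=\psi_i$, we get

$$\sum_{j>k}a_j\le\sum_{i>k}\frac{|\boldsymbol L\psi_i|^2}{\lambda\tau_i}\lesssim\lambda^{-1}\sum_{i>k}i^{-r}\big(1+d_ni^{rs/2}\big)\lesssim\lambda^{-1}k^{1-r}. \tag{4.6}$$

The last step holds because $r-rs/2>r(1-s)>1$ and $d_nk^{rs/2}$ is bounded.

By (4.5), (4.6) and the Cauchy–Schwarz inequality,

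$$\operatorname{tr}A=\sum_{j=1}^na_j\lesssim\sum_{j\le k}a_j\le\sum_{j\le k}|A\boldsymbol z_j|\le\big(k\operatorname{tr}(A^2)\big)^{1/2}.$$

Squaring and dividing by $n^2$ proves the second assertion for finite $\lambda$. The case $\lambda=\infty$ follows by continuity. □

**Theorem 4.1** *Suppose that Assumptions 4.1–4.4 and (4.2) hold, and let $\gamma\in(0,1]$. There is a sequence $\delta_n\approx n^{-1}\alpha_n^{-1/r}$, tending to $0$ and independent of $\boldsymbol g$, $\sigma$ and $\gamma$, with the following property. For all large $n$, the functions $E\overline R$ and $E\overline V$ attain their minima on $[\alpha_n,\infty]$, and any respective minimizers $\lambda_{\overline R}$ and $\lambda_{\overline V}$ satisfy*

$$E\overline R(\lambda_{\overline R})\;\le\;E\overline R(\lambda_{\overline V})\;\le\;\frac{1+\delta_n/\gamma}{(1-\delta_n)^3}\,E\overline R(\lambda_{\overline R}). \tag{4.7}$$

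*Consequently, with the ratio read as $1$ if both risks vanish,*

$$0\le\frac{E\overline R(\lambda_{\overline V})}{E\overline R(\lambda_{\overline R})}-1\to0\quad\text{as }n\to\infty.$$

**Proof** Put $\delta_n=C_0k/n$. By Lemma 4.1, $\delta_n\to0$, and for large $n$ Lemma 3.1 applies with $\delta=\delta_n$ at every $\lambda\in[\alpha_n,\infty]$. In particular $\mu_1<1$ on this compact interval, so both functions are continuous there and attain their minima. The first inequality in (4.7) holds by the definition of $\lambda_{\overline R}$. The second follows from (3.2), since

$$(1-\delta_n)E\overline R(\lambda_{\overline V})\le E\overline V(\lambda_{\overline V})-\gamma\sigma^2\le E\overline V(\lambda_{\overline R})-\gamma\sigma^2\le\frac{1+\delta_n/\gamma}{(1-\delta_n)^2}E\overline R(\lambda_{\overline R}).$$

□

Theorem 4.1 contains Theorem 4.2 of [9]. Indeed, that theorem assumes that $f_0\in W_\beta$ with $\beta\ge s$, that $\alpha_n\to0$, and that $d_n^2\alpha_n^{-p}\to0$, where

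$$p=\max\{s+1,\;s+1/r+\beta-2\}.$$

Since $p>s$, condition (4.2) follows, and we take $\boldsymbol g=\boldsymbol Lf_0$. Three hypotheses of that theorem have not been used: the smoothness of $f_0$, the requirement that $\alpha_n$ not exceed the reference parameter $\lambda^*$ of [9, (4.5)], and the uniform kernel bound in [9, Assumption 4.4]. The conclusion holds for every choice of minimizers, and uniformly in $\boldsymbol g$ and $\sigma$. With $\gamma=1$ it gives the asymptotic optimality of the expected GCV estimate for the ordinary risk over the same range (cf. [8]).

Smoothness of $f_0$ is still relevant to the separate results of [9] on the decay rate of $\lambda_{\overline V}$ and on stronger error norms, which we do not treat here.

## References

[1] Barzilai, D., Shamir, O.: Generalization in kernel regression under realistic assumptions. arXiv:2312.15995

[2] Cox, D.D.: Approximation of method of regularization estimators. Ann. Statist. **16**, 694-712 (1988)

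[3] Craven, P., Wahba, G.: Smoothing noisy data with spline functions. Numer. Math. **31**, 377-403 (1979)

[4] Golub, G.H., Heath, M., Wahba, G.: Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics **21**, 215-223 (1979)

[5] Gu, C., Ma, P.: Optimal smoothing in nonparametric mixed-effect models. Ann. Statist. **33**, 1357-1379 (2005)

[6] Jahn, T., Kirilin, M.: Convergence of generalized cross-validation with applications to ill-posed integral equations. arXiv:2506.14558

[7] Li, K.C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. **14**, 1101-1112 (1986)

[8] Lukas, M.A.: Asymptotic optimality of generalized cross-validation for choosing the regularization parameter. Numer. Math. **66**, 41-66 (1993)

[9] Lukas, M.A.: Robust generalized cross-validation for choosing the regularization parameter. Inverse Problems **22**, 1883-1902 (2006)

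[10] Lukas, M.A.: Strong robust generalized cross-validation for choosing the regularization parameter. Inverse Problems **24**, 034006 (2008)

[11] Lukas, M.A., de Hoog, F.R., Anderssen, R.S.: Performance of robust GCV and modified GCV for spline smoothing. Scand. J. Statist. **39**, 97-115 (2012)

[12] Nychka, D.W., Cox, D.D.: Convergence rates for regularized solutions of integral equations from discrete noisy data. Ann. Statist. **17**, 556-572 (1989)

[13] Robinson, T., Moyeed, R.: Making robust the cross-validation choice of smoothing parameter in spline smoothing regression. Commun. Statist.-Theory Meth. **18**, 523-539 (1989)

[14] Wahba, G.: Practical approximate solutions to linear operator equations when the data are noisy. SIAM J. Numer. Anal. **14**, 651-667 (1977)

[15] Wahba, G.: Spline Models for Observational Data. SIAM, Philadelphia, 1990
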